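# A Short Proof of the Price of Correlations Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Ding, Saberi, and Ye (2012) bounded the loss from optimizing as if random variables with known marginals were independent. For nonnegative monotone costs, this *price of correlations* (POC) is at most $2\beta$ if the cost has a cross-monotonic $\beta$-budget balanced cost-sharing scheme, and at most $e/(e-1)$ if it is submodular. We give a short, self-contained proof of both bounds for measurable costs on any finite product of totally ordered spaces. The $2\beta$ bound, their main result, follows by taking the expectation of one pointwise inequality. The proof needs no worst-case distribution, splitting of variables, binary encoding, or passage to a limit. We also show that $2\beta$ is the best constant independent of the dimension, for every $\beta\ge1$.

*Subject classifications:* stochastic optimization; correlation gap; cost sharing; submodularity.

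## 1. Introduction

A distributor choosing warehouse sites may know the demand distribution of every store and still know little about which stores will be busy together. The convenient course is to plan as though demands were independent. The cautious course is to plan for the worst dependence that the data allow. The distributor would like to know how much the convenient plan can lose.

Let $h(\mathbf x,\xi)\ge0$ be the cost of a decision $\mathbf x\in C$ in a scenario $\xi\in\Omega=\Omega_1\times\dots\times\Omega_n$. Let $\mathcal P$ be the set of distributions on $\Omega$ with given marginals $p_1,\dots,p_n$, and let $\hat p\in\mathcal P$ be the product distribution. The convenient plan minimizes $\mathbb E_{\hat p}[h(\mathbf x,\xi)]$. The cautious plan solves a distributionally robust stochastic program, a model that goes back to Scarf (1958):

$$
\text{(DRSP)}\qquad \min_{\mathbf x\in C}\ g(\mathbf x),\qquad g(\mathbf x)=\sup_{p\in\mathcal P}\mathbb E_p[h(\mathbf x,\xi)]. \tag{1}
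$$

Agrawal et al. (2010) compared the two plans for binary variables, using cost-sharing schemes with an additional summability property. Agrawal et al. (2012) removed summability and obtained the factor $2\beta$ on general domains. Their proof first treats binary instances with equal marginals whose worst-case distribution is supported on a partition. It reduces other binary instances to these by splitting variables, and checks that a cost-sharing scheme survives the split. Further arguments handle irrational probabilities, finite domains, countable domains, and $\mathbb R^n$. This is the only earlier proof of the $2\beta$ bound that we know of. Recent work on assortment optimization uses the bound by citation (Ahmadnejadsaein and El Housni 2025).

For monotone submodular functions of binary variables, the factor $e/(e-1)$ has several proofs. Calinescu et al. (2007) used a continuous-time process, and Agrawal et al. (2010) used splitting. Chekuri et al. (2014) gave a sampling argument, later adapted by Chekuri and Livanos (2021). Agrawal et al. (2012) extended the bound to general domains through the reductions above.

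### 1.1. Price of Correlations

**Definition 1** (Agrawal et al. 2012). Let $\mathbf x_I$ minimize $\mathbb E_{\hat p}[h(\mathbf x,\xi)]$ over $C$, and let $\mathbf x_R$ minimize $g$. The *price of correlations* is

$$
\mathrm{POC}=g(\mathbf x_I)/g(\mathbf x_R).
$$

It is taken to be $1$ if both values are $0$ or if $g(\mathbf x_R)=\infty$.

Our proof rests on one observation. Draw $X\sim p$ and $Y\sim\hat p$ independently. Replacing a single coordinate $Y_i$ by $X_i$ does not change the distribution of $Y$. It therefore suffices to bound the cost of $X$ by a sum of terms, each of which sees at most one coordinate of $X$. Cost shares are such terms.

### 1.2. Our Results

The following results concern nonnegative, monotone, measurable costs on products of totally ordered spaces.

- *Cost sharing.* We prove $\mathrm{POC}\le2\beta$ for costs with a cross-monotonic $\beta$-budget balanced scheme. When the shares are measurable, as they are on discrete domains, inequality (3) below and its expectation give the entire comparison of $p$ with $\hat p$.
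- *Submodular functions.* The same observation gives $\mathrm{POC}\le e/(e-1)$ for submodular costs, without a reduction to binary variables.
- *All domains at once.* One average over $n+1$ samples carries both bounds from finite to arbitrary domains. It requires no regularity of the shares and no least element.
- *Tightness.* For every $\beta\ge1$, there are binary instances with such a scheme whose POC approaches $2\beta$.

The upper bounds are those of Agrawal et al. (2012). Our contributions are the proof and the matching example, which we have not seen elsewhere.

Several ingredients have precedents. Inequality (3) has the form of a smoothness inequality from the theory of the price of anarchy (Vetta 2002, Roughgarden 2015). Charging cost shares against an independent sample is the idea of boosted sampling (Gupta et al. 2004), and resampling one coordinate is familiar from the Efron–Stein inequality (Steele 1986). The differential inequality in Lemma 2 is the one used to analyze continuous greedy (Vondrák 2008), and we claim no novelty for it in the binary case. The average in §2.3 is the symmetrization behind U-statistics (Hoeffding 1948).

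Section 2 states and proves the upper bounds. Section 3 gives the lower bound, and §4 recalls two applications.

## 2. Upper Bounds on POC

Each $\Omega_i$ is a totally ordered set with a $\sigma$-algebra, and $\Omega$ carries the product order and the product $\sigma$-algebra. Cost functions are measurable, so that their expectations are defined in $[0,\infty]$. *Monotone* means nondecreasing. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The vector $(\xi_i,\theta_{-i})$ is $\theta$ with its $i$th coordinate replaced by $\xi_i$.

**Definition 2.** A function $f\colon\Omega\to\mathbb R_+$ is *submodular* if $f(\xi\vee\theta)+f(\xi\wedge\theta)\le f(\xi)+f(\theta)$ for all $\xi,\theta\in\Omega$.

**Theorem 1.** *If $h(\mathbf x,\cdot)$ is nonnegative, monotone, and submodular for every $\mathbf x\in C$, then $\mathrm{POC}\le e/(e-1)$.*

**Definition 3.** Let $1\le\beta<\infty$. A *$\beta$-cost-sharing scheme* for $f$ is a family of functions $\chi_1,\dots,\chi_n\colon\Omega\to\mathbb R_+$ with two properties:

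- *$\beta$-budget balance:* $f(\xi)/\beta\le\sum_i\chi_i(\xi)\le f(\xi)$ for all $\xi$.
- *Cross-monotonicity:* $\chi_i(\xi_i,\xi_{-i})\le\chi_i(\xi_i,\theta_{-i})$ whenever $\xi_{-i}\ge\theta_{-i}$.

**Theorem 2.** *If $h(\mathbf x,\cdot)$ is nonnegative and monotone and has a $\beta$-cost-sharing scheme for every $\mathbf x\in C$, then $\mathrm{POC}\le2\beta$.*

These are Theorems 2 and 3 of Agrawal et al. (2012), respectively. We use none of their lemmas.

### 2.1. Bounding POC via Correlation Gap

As in their paper, it is enough to bound the *correlation gap* of a single function, that is, the largest ratio of its expectation under some $p\in\mathcal P$ to its expectation under $\hat p$. The next statement is their Theorem 4.

**Theorem 3.** *Let $f\colon\Omega\to\mathbb R_+$ be monotone. Then every $p\in\mathcal P$ satisfies $\mathbb E_p[f]\le\kappa\,\mathbb E_{\hat p}[f]$, where*

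- *$\kappa=2\beta$ if $f$ has a $\beta$-cost-sharing scheme;*
- *$\kappa=e/(e-1)$ if $f$ is submodular.*

Theorems 1 and 2 follow from Theorem 3, the optimality of $\mathbf x_I$, and the fact that $\hat p\in\mathcal P$:

$$
g(\mathbf x_I)\le\kappa\,\mathbb E_{\hat p}[h(\mathbf x_I,\xi)]\le\kappa\,\mathbb E_{\hat p}[h(\mathbf x_R,\xi)]\le\kappa\,g(\mathbf x_R).
$$

### 2.2. Proof for Finite Domains

Call random vectors $X,Y$ in $\Omega$ a *swap pair* if

$$
(X_i,Y_{-i})\ \text{has the same distribution as}\ Y\quad\text{for every } i. \tag{2}
$$

Independent draws $X\sim p$ and $Y\sim\hat p$ form a swap pair, because $X_i$ has distribution $p_i$ and is independent of $Y_{-i}$. The next two lemmas therefore prove Theorem 3 when $\Omega$ is finite.

**Lemma 1.** *Let $f\colon\Omega\to\mathbb R_+$ be monotone with a $\beta$-cost-sharing scheme. If $X,Y$ is a swap pair taking finitely many values, then $\mathbb E[f(X)]\le2\beta\,\mathbb E[f(Y)]$.*

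*Proof.* The $i$th coordinate of $X\vee Y$ is either $X_i$ or $Y_i$, and its other coordinates are at least those of $Y$. By cross-monotonicity, $\chi_i(X\vee Y)$ is at most $\chi_i(X_i,Y_{-i})$ in the first case and at most $\chi_i(Y)$ in the second. Shares are nonnegative, so monotonicity and budget balance give

$$
f(X)\le f(X\vee Y)\le\beta\sum_i\chi_i(X\vee Y)\le\beta\sum_i\big[\chi_i(X_i,Y_{-i})+\chi_i(Y)\big]. \tag{3}
$$

By (2), the two terms in each bracket have the same expectation. Hence

$$
\mathbb E[f(X)]\le2\beta\,\mathbb E\Big[\sum_i\chi_i(Y)\Big]\le2\beta\,\mathbb E[f(Y)].\qquad\square
$$

**Remark 1.** Finiteness served only to make the expectations of the shares meaningful. If the $\chi_i$ are measurable, the same lines apply to independent $X\sim p$ and $Y\sim\hat p$ on any $\Omega$. In that case the proof of Theorem 2 is already complete.

**Lemma 2.** *Let $f\colon\Omega\to\mathbb R_+$ be monotone and submodular. If $X,Y$ is a swap pair taking finitely many values, then $\mathbb E[f(X)]\le\frac{e}{e-1}\,\mathbb E[f(Y)]$.*

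*Proof.* Let $b$ be the coordinatewise minimum of all values of $X$ and $Y$. For any $\xi,\theta\ge b$,

$$
f(\xi)\le f(\theta)+\sum_i\big[f(\xi_i,\theta_{-i})-f(b_i,\theta_{-i})\big]. \tag{4}
$$

To see this, put $w^0=\theta$ and $w^i=w^{i-1}\vee(\xi_i,\theta_{-i})$. The meet $w^{i-1}\wedge(\xi_i,\theta_{-i})$ is at least $(b_i,\theta_{-i})$. Submodularity and monotonicity therefore bound $f(w^i)-f(w^{i-1})$ by the $i$th bracket. Summing over $i$ and using $w^n\ge\xi$ gives (4).

For $S\subseteq\{1,\dots,n\}$, let $Y^S$ agree with $Y$ on $S$ and with $b$ elsewhere, and put $F(S)=\mathbb E[f(Y^S)]$. By (2), $(X_i,Y^S_{-i})$ is distributed as $Y^{S\cup\{i\}}$. Taking expectations in (4) with $\xi=X$ and $\theta=Y^S$ gives

$$
\mathbb E[f(X)]\le F(S)+\sum_i\big[F(S\cup\{i\})-F(S\setminus\{i\})\big]. \tag{5}
$$

Now let $S$ contain each $i$ independently with probability $t$, and let $\varphi(t)$ be the mean of $F(S)$. This mean is affine in the inclusion probability of each $i$, with slope equal to the mean of the $i$th bracket in (5). By the chain rule, the average of (5) reads

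$$
\mathbb E[f(X)]\le\varphi(t)+\varphi'(t).
$$

Multiply by $e^t$ and integrate over $[0,1]$ to get $(e-1)\,\mathbb E[f(X)]\le e\,\varphi(1)-\varphi(0)$. Finally, $\varphi(1)=\mathbb E[f(Y)]$ and $\varphi(0)=f(b)\ge0$. $\square$

### 2.3. Proof for Arbitrary Domains

Since the lemmas require only (2), we can apply them inside a finite sample.

*Proof of Theorem 3.* Fix points $\xi^0,\dots,\xi^n\in\Omega$. For a uniformly random permutation $\pi$ of $\{0,\dots,n\}$, set

$$
X=\xi^{\pi(0)},\qquad Y=\big(\xi^{\pi(1)}_1,\dots,\xi^{\pi(n)}_n\big).
$$

Exchanging $\pi(0)$ and $\pi(i)$ keeps $\pi$ uniform and turns $Y$ into $(X_i,Y_{-i})$. Thus $X,Y$ is a swap pair taking finitely many values, and Lemma 1 or Lemma 2 gives

$$
\frac1{n+1}\sum_{k=0}^n f(\xi^k)\le\frac{\kappa}{(n+1)!}\sum_\pi f\big(\xi^{\pi(1)}_1,\dots,\xi^{\pi(n)}_n\big). \tag{6}
$$

Now draw $\xi^0,\dots,\xi^n$ independently from $p$ and take expectations in (6), which involves only $f$. Each summand on the left has mean $\mathbb E_p[f]$. Each summand on the right takes its $n$ coordinates from $n$ different samples, so it has mean $\mathbb E_{\hat p}[f]$. $\square$

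## 3. Lower Bounds

Agrawal et al. (2012) showed that $e/(e-1)$ is tight for submodular functions. Their facility location and Steiner tree examples approach $\beta$, for $\beta=3$ and $\beta=2$ respectively, which leaves a factor of two. The next example shows that Theorem 2 needs this factor. It is suggested by the classical factor of two between a quasi-concave function and its least concave majorant (Bennett and Sharpley 1988, Chapter 2).

**Lemma 3.** *For every $\beta\ge1$ and $\epsilon>0$, there is an instance with binary variables and two decisions that satisfies the hypotheses of Theorem 2 and has $\mathrm{POC}\ge2\beta-\epsilon$.*

*Proof.* Let $m\ge2$ be an integer and $n=2m^3$. Identify scenarios with subsets of $V=\{1,\dots,n\}$, and partition $V$ into $n/2$ pairs. Define $f=MT$, where

$$
T(S)=\begin{cases}0,&S=\varnothing,\\ \max\{1,|S|/m\},&S\ne\varnothing,\end{cases}
\qquad
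M(S)=\begin{cases}\beta,&S\text{ contains one of the pairs},\\ 1,&\text{otherwise}.\end{cases}
$$

Both factors are nonnegative and monotone, so $f$ is too. Put $\chi_i(S)=\max\{1/|S|,1/m\}$ for $i\in S$, and $\chi_i(S)=0$ otherwise. These shares are cross-monotonic, and their sum $T(S)$ lies between $f(S)/\beta$ and $f(S)$.

Let $X$ equal $V$ with probability $\delta=m/n$, and a uniformly chosen pair of the partition otherwise. Then

$$
\mathbb E[f(X)]=\delta\beta\,\frac nm+(1-\delta)\beta=(2-\delta)\beta.
$$

Each element lies in $X$ with probability $q=\delta+2(1-\delta)/n$, so $m\le nq\le m+2$.

Let $Y$ contain each element independently with probability $q$. Then $\mathbb E[(|Y|-m)^2]\le m+6$ and $T(Y)\le1+\big||Y|-m\big|/m$. The probability that $Y$ contains one of the pairs is at most $nq^2/2\le1/m$. By the Cauchy–Schwarz and Minkowski inequalities,

$$
\mathbb E[f(Y)]\le\sqrt{\mathbb E[M(Y)^2]}\,\sqrt{\mathbb E[T(Y)^2]}<c_m:=\sqrt{1+\frac{\beta^2}{m}}\,\Big(1+\frac{\sqrt{m+6}}{m}\Big).
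$$

Give the first decision the cost $f$. Give the second the constant cost $c_m$, with shares $c_m/n$. The first decision is the unique optimum under independence, while $g(\mathbf x_R)\le c_m$. Hence $\mathrm{POC}\ge(2-\delta)\beta/c_m$, which tends to $2\beta$ as $m\to\infty$. $\square$

## 4. Applications

Two applications from Agrawal et al. (2012) follow directly from Theorem 2. The optimal cost of metric uncapacitated facility location, as a function of the client set, has a $3$-cost-sharing scheme (Pál and Tardos 2003). The optimal cost of a rooted Steiner tree, as a function of the terminal set, has a $2$-cost-sharing scheme (Könemann et al. 2005). Both costs are monotone.

In the two-stage versions, fix a first-stage decision and set the prices of the purchased facilities or edges to zero. Apply the scheme to the remaining problem, and divide the first-stage cost equally among the $n$ coordinates. This preserves both properties in Definition 3. Theorem 2 then gives $\mathrm{POC}\le6$ for metric facility location and $\mathrm{POC}\le4$ for the rooted Steiner tree problem.

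## 5. Conclusions

Both bounds on POC come from the fact that one coordinate of a correlated scenario can be inserted into an independent scenario without changing its distribution. In the cost-sharing case, each share of $X\vee Y$ is charged either to $X_i$ or to $Y_i$, and these two charges account for the factor of two. Lemma 3 shows that this factor cannot be improved under the hypotheses of Theorem 2, so a smaller constant for a particular problem must use more of that problem's structure.

## References

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2010. Correlation robust stochastic optimization. *Proc. ACM-SIAM Sympos. Discrete Algorithms.* arXiv:0902.1792.

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Oper. Res.* **60**(1) 150–162.

Ahmadnejadsaein, M., O. El Housni. 2025. Adaptive two-sided assortment optimization: Revenue maximization. arXiv:2507.04156.

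Bennett, C., R. Sharpley. 1988. *Interpolation of Operators.* Academic Press, Boston.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2007. Maximizing a submodular set function subject to a matroid constraint. *Proc. IPCO*, 182–196.

Chekuri, C., V. Livanos. 2021. On submodular prophet inequalities and correlation gap. arXiv:2107.03662.

Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* **43**(6) 1831–1879.

Gupta, A., M. Pál, R. Ravi, A. Sinha. 2004. Boosted sampling: Approximation algorithms for stochastic optimization. *Proc. ACM Sympos. Theory Comput.*, 417–426.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**(3) 293–325.

Könemann, J., S. Leonardi, G. Schäfer. 2005. A group-strategyproof mechanism for Steiner forests. *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 612–619.

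Pál, M., É. Tardos. 2003. Group strategyproof mechanisms via primal-dual algorithms. *Proc. IEEE Sympos. Foundations Comput. Sci.*, 584–593.

Roughgarden, T. 2015. Intrinsic robustness of the price of anarchy. *J. ACM* **62**(5) Article 32.

Scarf, H. E. 1958. A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production.* Stanford University Press, 201–209.

Steele, J. M. 1986. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* **14**(2) 753–758.

Vetta, A. 2002. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *Proc. IEEE Sympos. Foundations Comput. Sci.*, 416–425.

Vondrák, J. 2008. Optimal approximation for the submodular welfare problem in the value oracle model. *Proc. ACM Sympos. Theory Comput.*, 67–74.
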